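# Laplacian Covering Programs and the Fastest Mixing Markov Chain in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show how to choose the edge weights of a graph, subject to capacities, degree bounds and a budget, so that its Laplacian dominates the largest possible multiple of a given PSD matrix. For polynomially bounded data, we compute $(1+\varepsilon)$-optimal primal and dual solutions of this semidefinite program in time $m^{1+o(1)}\,\mathrm{poly}(1/\varepsilon)$. This gives almost-linear time algorithms for the fastest mixing Markov chain, maximum algebraic connectivity, maximum variance unfolding and minimum total effective resistance. Earlier methods either use dense linear algebra or pay a polynomial in the width.

The result follows from a general reduction. Any mixed packing and covering semidefinite program can be solved with polylogarithmically many packing problems, linear systems, and constant-factor solutions of instances with a *rank-one* target. The main tool is the $\ell_{1-1/q}$ regularizer used by Allen-Zhu, Liao and Orecchia [ALO15], which we move from the density matrix to the edge weights.

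# 1 Introduction

Spectral sparsification reweights the edges of a graph so that its Laplacian matches a target from both sides. The regret-minimization algorithm of Allen-Zhu, Liao and Orecchia [ALO15] does not need to be given weights that achieve the match. It is enough that they exist.

In many design problems the weights are again unknown, but only the lower side is prescribed. Let $G=(V,E)$ be a connected graph with $n$ vertices, $m$ edges and base weights $w^0\ge0$. Let $L(y)$ be its Laplacian under the weights $w^0+y$. Given a nonzero target $B=DD^T$, we want

$$\lambda^*=\max_{y\in\mathcal W}\lambda(y),\qquad\text{where }\lambda(y)\stackrel{\rm def}=\max\{\lambda: L(y)\succeq\lambda B\},\tag{1.1}$$

$$\mathcal W=\Big\{y\ge0:\ y_e\le u_e\ \ \forall e\in E,\quad \sum_{e\ni i}y_e\le b_i\ \ \forall i\in V,\quad \sum_e c_ey_e\le1\Big\}.\tag{1.2}$$

Every matrix $\Phi$ with $n$ rows and $D^T\Phi\neq0$ certifies an upper bound:

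$$\lambda^*\le\bar\lambda(\Phi)\stackrel{\rm def}=\max_{y\in\mathcal W}\ \mathrm{Tr}(\Phi^TL(y)\Phi)\,\big/\,\|D^T\Phi\|_F^2 .$$

Dropping the upper side makes the problem harder. The optimal Laplacian may exceed $\lambda^*B$ by a large factor, called the *width*. For the algebraic connectivity of a path this factor is already of order $n^2$, and the iteration count of matrix multiplicative weights is polynomial in it. Our main result removes this dependence.

**Theorem 1.** *Suppose $u_e,b_i\in[1/U,U]$ and $w^0_e,c_e\in\{0\}\cup[1/U,U]$. Suppose $D\in\mathbb R^{n\times r}$ satisfies $D^T\mathbb 1=0$, and that $D$ and $D^T$ can be applied in time $T_D\ge r$. Let $\varepsilon\in(0,\frac1{10})$ and $N=mrU/\varepsilon$. There is an algorithm that, with probability at least $1-1/N$, finds $y\in\mathcal W$ and $\Phi\in\mathbb R^{n\times k}$, with $k=\mathrm{poly}(\varepsilon^{-1}\log N)$, such that*

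$$\lambda(y)\le\lambda^*\le\bar\lambda(\Phi)\le(1+\varepsilon)\lambda(y).$$

*Its running time is $(m^{1+o(1)}+T_D)\cdot\mathrm{poly}(\varepsilon^{-1}\log N)$. In the same time one can minimize $\mathrm{Tr}(D^TL(y)^\dagger D)$ over $\mathcal W$ within a factor $1+\varepsilon$.*

Most of the proof does not involve graphs. Let $L(y)=C_0+\sum_{e=1}^my_eC_e$ for arbitrary PSD matrices $C_e$, and let $\mathcal W\subseteq\mathbb R^m_{\ge0}$ be compact, convex and down-closed. When $\mathcal W=\{y\ge0:\sum_ey_eP_e\preceq I\}$ with $P_e\succeq0$, problem (1.1) is the general *mixed packing and covering* SDP. A *rank-one oracle* of quality $\alpha$ returns a dual solution within a factor $\alpha^2$ of optimal when the target is $dd^T$. Section 2 gives the exact definitions.

**Theorem 2.** *Given a rank-one oracle of quality $\alpha$, one can find $y\in\mathcal W$ and $\Phi$ with $\bar\lambda(\Phi)\le(1+\varepsilon)\lambda(y)$, with probability at least $1-\delta$. The algorithm makes $\mathrm{poly}(\alpha,\varepsilon^{-1},\log(mr/\delta))$ rank-one calls, packing calls and linear-algebra calls. This number does not depend on the width or on any condition number.*

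For graphs, we build a rank-one oracle of constant quality from minimum-cost flow.

We do not obtain a fast solver for general matrices, where the rank-one problem contains $\ell_1$ regression [Elf52]. Theorem 2 shows that the rank-one problem is the only missing piece. Our exponent of $1/\varepsilon$ is large, and we have not optimized it.

### 1.1 Regularizing the Weights

Think of the columns of $D$ as demands. Then $\mathrm{Tr}(D^TL(y)^{-1}D)$ is the total energy of their electrical flows. Section 6 reduces (1.1) to minimizing such energies.

There may be $n$ or more demands, so we can only afford a few random combinations of them. A sketch preserves the energy of any *fixed* network. But a network optimized for the sketch can neglect an edge that other demands need, and one such edge can ruin the true energy.

**Smoothing.** We scale the weights into $[0,1]$ and replace each $y_e$ by $y_e^{1-1/q}$, with $q$ polylogarithmic. This barely changes the problem. However, a linear score $\sum_eg_ey_e$ becomes $\sum_eg_ey_e^{1-1/q}$, an $\ell_{1-1/q}$ regularizer in which each edge is weighted by its own energy. The dual problem becomes smooth, so a crude oracle can be boosted to an accurate one. Moreover, the weights computed from the sketch are large enough on all edges except a set that carries little of the true energy.

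**Shrinking the unknown.** We cannot identify that exceptional set. Still, adding a small multiple $\gamma$ of the unknown optimum would repair it. We therefore keep the computed weights and solve the problem again on top of them, with $\mathcal W$ replaced by $\gamma\mathcal W$ and a fresh sketch. After logarithmically many rounds, the unknown part is dominated by a tiny uniform weight.

**Previous Work.** Width-independent solvers are known for packing SDPs [JY11, PTZ16, ALO16]. A solver for the mixed problem was announced in [JLL+20]. Its authors later recorded an error in the iteration bound and restated the question as open. The question is also open for pure covering; see [JLM+23, Ovs26].

For Laplacians, the fast methods we know pay a polynomial in a width parameter. In [JLM+23] it is the ratio between the upper and lower sides. For the fastest mixing chain in [LTW24] it is the inverse of the optimal gap. Interior point methods avoid this cost but work with dense $n\times n$ matrices.

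Several ingredients of our proof have precedents.

- Boosting a crude dual oracle by steepest descent comes from work on flows and transshipment [She13, KLOS14, BFKL21, Zuz23].
- Lemma 3.2 is a quantitative case of the uniform smoothness of 2-convex lattices with finite concavity [Fig76].
- Sketching edge energies is due to Spielman and Srivastava [SS11]. That strong convexity prevents overfitting is a standard principle [SSSS09].
- Section 6 is a Frank–Wolfe method. It uses the Lieb–Thirring inequality as in [ALO15, Theorem 3.3].

### 1.2 Applications

With polynomially bounded data, each problem below is solved within a factor $1+\varepsilon$ in time $m^{1+o(1)}\mathrm{poly}(1/\varepsilon)$. Unused constraints in (1.2) are made redundant.

**Fastest Mixing Markov Chain** [BDX04]. Given a distribution $\pi$, we want the reversible chain on $G$, with holding allowed, that has stationary distribution $\pi$ and the largest spectral gap $1-\lambda_2$. Take $b=\pi$, $w^0=c=0$ and $D=(I-\pi\mathbb 1^T)\,\mathrm{diag}(\pi)^{1/2}$. The chain $P_{ij}=y_{ij}/\pi_i$ has gap $\lambda(y)$.

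We can also require only $O(n/\varepsilon^2)$ transitions. The algorithm of [LS17] gives weights $y'$ of that sparsity with $(1-\varepsilon)L(y)\preceq L(y')\preceq L(y)$. The upper inequality preserves the degree bounds.

**Algebraic Connectivity and Unfolding.** Take $D=I-\mathbb 1\mathbb 1^T/n$, $w^0=0$, and only the budget constraint. Then $y$ maximizes the algebraic connectivity [Fie90, SBXD06]. After scaling, the rows of $\Phi$ maximize the variance subject to $\|\Phi_i-\Phi_j\|_2^2\le c_{ij}$ on the edges. This is maximum variance unfolding in its inequality form [WS06, SBXD06]. With the same $D$, the trace objective is the total effective resistance [GBS08] divided by $n$.

**Spectral Network Design.** Let $B$ be the Laplacian of another graph with $O(m)$ edges. Then (1.1) is the fractional design problem with a spectral lower bound, as in [LZ20]. The target need not be a subgraph of $G$ or be spectrally close to one.

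## 2 Preliminaries

We write $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$. We use $\|\cdot\|_{\mathsf{spe}}$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the spectral, Frobenius and Schatten norms. Powers and inequalities of vectors are coordinatewise. We count real arithmetic operations and Gaussian samples at unit cost.

**Normalization.** In Sections 2 to 6 we rescale the coordinates so that $\max_{y\in\mathcal W}y_e=1$ for each $e$. Then $\mathcal W$ contains the unit vectors, and $\mathbb 1/m\in\mathcal W\subseteq[0,1]^m$. We assume $L(\mathbb 1)\succ0$, so $L(y)\succ0$ whenever $y>0$. For graphs, all of this takes place on the subspace $\mathbb 1^\perp$.

**Energy.** Define

$$f_D(y)\stackrel{\rm def}=\sup_\Phi\ \big\{2\langle D,\Phi\rangle-\langle\Phi,L(y)\Phi\rangle\big\}.\tag{2.1}$$

This function is convex and nonincreasing. For $y>0$ it equals $\mathrm{Tr}(D^TL(y)^{-1}D)$, and $\partial_ef_D(y)=-\langle\Phi,C_e\Phi\rangle$ with $\Phi=L(y)^{-1}D$. For $s\in(0,1]$ we have $L(sy)\succeq sL(y)$, and hence

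$$f_D(sy)\le f_D(y)/s.\tag{2.2}$$

**The Three Calls.**

1. A *rank-one call* takes $w>0$, $\tau\in(0,1]$ and a vector $d$. Let $|\phi|^2=\max_{y\in\mathcal W}\phi^TL(w+\tau y)\phi$, and let $|\cdot|_*$ be the dual norm. The call returns $\phi$ with $|\phi|\le1$ and $d^T\phi\ge|d|_*/\alpha$.
2. A *packing call* takes $g\ge0$, $\kappa\in[\frac12,1]$ and $\omega>0$. It returns $y\in\mathcal W$ that maximizes $\langle g,y^\kappa\rangle$ within a factor $1-\omega$. In our calls $1/\omega$ obeys the polynomial bound of Theorem 2. Appendix A reduces this call to a packing LP or SDP.
3. A *linear-algebra call* applies $L(y)$, $L(y)^{-1}$, $D$ or $D^T$ to a vector, or evaluates $\phi^TC_e\phi$ for all $e$.

We also use the following standard form of the Johnson–Lindenstrauss lemma.

**Lemma 2.1.** *Let $Z\in\mathbb R^{r\times k}$ have independent $\mathcal N(0,1/k)$ entries. For any fixed $A$ with $r$ columns and any $\zeta\in(0,1)$, we have $\|AZ\|_F^2=(1\pm\zeta)\|A\|_F^2$ with probability at least $1-2e^{-\Omega(\zeta^2k)}$.*

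# 3 Smoothing with the $\ell_{1-1/q}$ Regularizer

Fix $\gamma\in(0,\frac1{10})$, and set $q=\lceil4\gamma^{-1}\ln(m/\gamma)\rceil$ and $\kappa=1-1/q$.

**Claim 3.1.** *(a) Every $y\in\mathcal W$ satisfies $y\le y^\kappa$ and $y^\kappa\in(1+2\gamma)\mathcal W$.*

*(b) For $|x|\le1$,*

$$|(1+x)^\kappa-(1-x)^\kappa|\le2|x|\qquad\text{and}\qquad 1-\frac{(1+x)^\kappa+(1-x)^\kappa}2\ge\frac{x^2}{4q}.$$

*Proof.* (a) The first part holds because $y\le\mathbb 1$. If $y_e\ge(\gamma/m)^2$, then $y_e^{-1/q}\le e^{\gamma/2}\le1+\gamma$. Otherwise $y_e^\kappa\le\sqrt{y_e}\le\gamma/m$. So $y^\kappa\le(1+\gamma)y+\gamma\mathbb 1/m\in(1+2\gamma)\mathcal W$.

(b) For $x\ge0$ we have $(1+x)^\kappa\le1+x$ and $(1-x)^\kappa\ge1-x$, which gives the first bound. All coefficients $\binom\kappa{2j}$ with $j\ge1$ are negative, and $-\binom\kappa2=\frac{\kappa}{2q}\ge\frac1{4q}$. The binomial series gives the second bound. □

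Given $w>0$ and $\tau\in(0,1]$, define

$$L_y\stackrel{\rm def}=L(w+\tau y^\kappa),\qquad\|\Phi\|^2\stackrel{\rm def}=\max_{y\in\mathcal W}\langle\Phi,L_y\Phi\rangle.$$

This is a norm on $n\times k$ matrices, and we write $\|\cdot\|_*$ for its dual. By Cauchy–Schwarz,

$$\|L_y\Phi\|_*\le\|\Phi\|\qquad\text{for all }y\in\mathcal W.\tag{3.1}$$

Call $y\in\mathcal W$ an *$\omega$-response* to $\Phi$ if $\langle\Phi,L_y\Phi\rangle\ge(1-\omega)\|\Phi\|^2$. One packing call with $g_e=\langle\Phi,C_e\Phi\rangle$ finds such a $y$.

**Lemma 3.2.** *If $y$ is an $\omega$-response to $\Phi$, then for every $\Delta$,*

$$\|\Phi+\Delta\|^2\le(1+\omega)\|\Phi\|^2+2\langle L_y\Phi,\Delta\rangle+9q\|\Delta\|^2.$$

*Proof.* Let $y_\pm$ attain the maximum for $\Phi\pm\Delta$, and let $\bar y\in\mathcal W$ be their midpoint. Fix $e$ and write $y_{\pm,e}=(1\pm x)\bar y_e$. Put

$$z_\pm=y_{\pm,e}^\kappa,\quad z=\bar y_e^\kappa,\quad z'=\tfrac12(z_++z_-),\quad X=C_e^{1/2}\Phi,\quad X'=C_e^{1/2}\Delta.$$

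Claim 3.1(b) and the AM–GM inequality give

$$2(z_+-z_-)\langle X,X'\rangle\le4|x|z\|X\|_F\|X'\|_F\le\frac{x^2z}{2q}\|X\|_F^2+8qz\|X'\|_F^2 .$$

The same claim gives $\frac{x^2z}{2q}\le2(z-z')$. Therefore

$$\begin{aligned}z_+\|X+X'\|_F^2+z_-\|X-X'\|_F^2&=2z'\big(\|X\|_F^2+\|X'\|_F^2\big)+2(z_+-z_-)\langle X,X'\rangle\\&\le2z\|X\|_F^2+(2+8q)z\|X'\|_F^2.\end{aligned}$$

Multiply by $\tau$, sum over $e$, and add the parallelogram identity for $L(w)$. Since $q\ge2$,

$$\|\Phi+\Delta\|^2+\|\Phi-\Delta\|^2\le2\langle\Phi,L_{\bar y}\Phi\rangle+9q\langle\Delta,L_{\bar y}\Delta\rangle\le2\|\Phi\|^2+9q\|\Delta\|^2.$$

Finally, $\|\Phi-\Delta\|^2\ge\langle\Phi-\Delta,L_y(\Phi-\Delta)\rangle\ge(1-\omega)\|\Phi\|^2-2\langle L_y\Phi,\Delta\rangle$. Subtracting proves the lemma. □

# 4 Warm-Up: A Few Demands

We first treat a demand matrix with few columns. The goal is a set of weights together with potentials that almost route the demands through them.

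**Lemma 4.1.** *Let $\widehat D\in\mathbb R^{n\times k}$, $h=\|\widehat D\|_*>0$ and $\zeta\in(0,\frac13]$. With $\mathrm{poly}(\alpha,k,q,1/\zeta)$ calls we can find $\widehat\Phi$ and a $\zeta$-response $\hat y$ to $\widehat\Phi$ such that*

$$\|\widehat D-L_{\hat y}\widehat\Phi\|_*\le\zeta h.\tag{4.1}$$

*Any such pair satisfies $(1-\zeta)h\le\|\widehat\Phi\|\le2h$ and $\langle\widehat D,\widehat\Phi\rangle\ge(1-3\zeta)h\|\widehat\Phi\|$.*

*Proof.* Put $\beta=2\alpha k$. Given $R\in\mathbb R^{n\times k}$, we can find $\Delta$ with

$$\|\Delta\|\le1\qquad\text{and}\qquad\langle R,\Delta\rangle\ge\|R\|_*/\beta.\tag{4.2}$$

To do so, make a rank-one call on each column $R_j$ to get $\phi_j$, and choose the $j$ that maximizes $R_j^T\phi_j$. Let $\Delta$ have $\phi_j/2$ in column $j$ and zeros elsewhere. Claim 3.1(a) gives $\|\Delta\|\le1$. It also shows that each column $\phi$ of any $\Phi$ has $|\phi|\le\|\Phi\|$. Hence $\|R\|_*\le\sum_j|R_j|_*$, and (4.2) follows.

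Set $\omega=\zeta^2/(72q\beta^4)$. Start from $\Phi=0$ and repeat these steps.

1. Find an $\omega$-response $y$ to $\Phi$, and put $R=\widehat D-L_y\Phi$.
2. Find $\Delta$ as in (4.2), and put $\rho=\langle R,\Delta\rangle$. Let $\rho_0$ be the value of $\rho$ in the first iteration.
3. If $\rho\le\zeta\rho_0/\beta$, return $(y,\Phi)$. Otherwise replace $\Phi$ by $\Phi+\frac\rho{9q}\Delta$.

We have $h/\beta\le\rho_0\le h$, so the returned pair satisfies (4.1).

To count iterations, consider $Q(\Phi)=2\langle\widehat D,\Phi\rangle-\|\Phi\|^2$. It starts at $0$ and never exceeds $h^2$. While $Q\ge0$, we have $\|\Phi\|\le2h$. A step is taken only when $\rho>\zeta h/\beta^2$. By Lemma 3.2, it increases $Q$ by at least

$$\frac{\rho^2}{9q}-4\omega h^2\ge\frac{\zeta^2h^2}{18q\beta^4}.$$

So there are at most $18q\beta^4/\zeta^2$ steps.

For the last statement, (3.1) and (4.1) give $\|\widehat\Phi\|\ge(1-\zeta)h$. Next,

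$$(1-\zeta)\|\widehat\Phi\|^2\le\langle\widehat\Phi,L_{\hat y}\widehat\Phi\rangle\le\langle\widehat D,\widehat\Phi\rangle+\zeta h\|\widehat\Phi\|\le(1+\zeta)h\|\widehat\Phi\|.$$

This gives $\|\widehat\Phi\|\le2h$ and $\langle\widehat D,\widehat\Phi\rangle\ge((1-\zeta)^2-\zeta)h\|\widehat\Phi\|$. □

# 5 Many Demands

Now let $D\ne0$ have any number of columns. Define

$$\theta(w,\tau)\stackrel{\rm def}=\min_{y\in\mathcal W}f_D(w+\tau y^\kappa).$$

This is the best energy attainable when the weights $w$ are already fixed and a $\tau$ share of the resources remains. The next lemma shrinks that share at almost no loss.

**Lemma 5.1.** *Let $\zeta=\gamma^4/(400q)$ and $k=\Theta(\zeta^{-2}\log(m/\delta))$. Draw $Z$ as in Lemma 2.1. With probability at least $1-\delta$, every pair $(\hat y,\widehat\Phi)$ as in Lemma 4.1 for $\widehat D=DZ$ satisfies*

$$\theta(w+\tau\hat y^\kappa,\ \gamma\tau)\le(1+\gamma)\,\theta(w,\tau),\tag{5.1}$$

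$$\langle DZ,\widehat\Phi\rangle\ge(1-5\zeta)\sqrt{\theta(w,\tau)}\,\|\widehat\Phi\|>0.\tag{5.2}$$

*Proof.* Write $\theta=\theta(w,\tau)$, and fix a minimizer $y^\circ$ before drawing $Z$. Put

$$z^\circ=(y^\circ)^\kappa,\quad\hat z=\hat y^\kappa,\quad\Phi^\circ=L_{y^\circ}^{-1}D,\quad g_e=\langle\Phi^\circ,C_e\Phi^\circ\rangle,\quad g_0=\langle\Phi^\circ,L(w)\Phi^\circ\rangle.$$

With $g=(g_1,\dots,g_m)$, we have $\theta=g_0+\tau\langle g,z^\circ\rangle$.

For $y\in\mathcal W$ and $s\in[0,1]$, concavity gives $(1-s)z^\circ+sy^\kappa\le((1-s)y^\circ+sy)^\kappa$. Since $f_D$ is nonincreasing, $f_D\big(w+\tau((1-s)z^\circ+sy^\kappa)\big)\ge\theta$. Differentiating at $s=0$ yields

$$\langle g,y^\kappa\rangle\le\langle g,z^\circ\rangle\qquad\text{for all }y\in\mathcal W.\tag{5.3}$$

**Sketching the optimum.** Let $\Psi=\Phi^\circ Z$, so that $L_{y^\circ}\Psi=\widehat D$. By Lemma 2.1, with probability at least $1-\delta$,

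$$\langle\Psi,L(w)\Psi\rangle=(1\pm\zeta)g_0\quad\text{and}\quad\langle\Psi,C_e\Psi\rangle=(1\pm\zeta)g_e\ \text{ for all }e.\tag{5.4}$$

This is our only use of randomness, and it does not involve $\hat y$.

By (5.3) and (5.4), $\|\Psi\|^2\le(1+\zeta)\theta$ and $\langle\widehat D,\Psi\rangle\ge(1-\zeta)\theta$. Together with (3.1), this gives $(1-2\zeta)\sqrt\theta\le h\le\|\Psi\|$. Now (5.2) follows from Lemma 4.1.

**Comparing $\hat y$ with the optimum.** Let $Q_y(\Phi)=2\langle\widehat D,\Phi\rangle-\langle\Phi,L_y\Phi\rangle$. Then

$$\begin{aligned}Q_{\hat y}(\Psi)&\overset{①}\le Q_{\hat y}(\widehat\Phi)+2\zeta h\|\Psi-\widehat\Phi\|\\&\overset{②}\le Q_{y^\circ}(\widehat\Phi)+\zeta\|\widehat\Phi\|^2+2\zeta h\|\Psi-\widehat\Phi\|\ \overset{③}\le\ Q_{y^\circ}(\Psi)+10\zeta\|\Psi\|^2.\end{aligned}$$

Here ① uses the concavity of $Q_{\hat y}$ and (4.1), and ② holds because $\hat y$ is a $\zeta$-response. For ③, note that $\Psi$ maximizes $Q_{y^\circ}$ and that $\|\widehat\Phi\|\le2h\le2\|\Psi\|$.

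The resulting inequality says $\tau\sum_e(z_e^\circ-\hat z_e)\langle\Psi,C_e\Psi\rangle\le20\zeta\theta$. Using (5.4) and then (5.3),

$$\tau\langle g,z^\circ-\hat z\rangle\le20\zeta\theta+\zeta\tau\langle g,z^\circ+\hat z\rangle\le22\zeta\theta.\tag{5.5}$$

**Bounding the energy on neglected coordinates.** Call $e$ *bad* if $\hat y_e<(1-\gamma)y_e^\circ$. Let $\bar y=(y^\circ+\hat y)/2$. By (5.3) and (5.5),

$$\tau\sum_eg_e\Big(\bar y_e^\kappa-\frac{z_e^\circ+\hat z_e}2\Big)\le11\zeta\theta.$$

Every bracket is nonnegative. For bad $e$, we have $x=\frac{y_e^\circ-\hat y_e}{y_e^\circ+\hat y_e}\ge\frac\gamma2$ and $\bar y_e^\kappa\ge z_e^\circ/2$. By Claim 3.1(b), its bracket is at least $\gamma^2z_e^\circ/(32q)$. Hence

$$\tau\sum_{e\text{ bad}}g_ez_e^\circ\le\frac{352q\zeta}{\gamma^2}\,\theta\le\gamma^2\theta.\tag{5.6}$$

**Repairing them.** Let $s=\tau(\hat z+\gamma z^\circ)$. Then $s_e\ge\gamma\tau z_e^\circ$ for all $e$, and $s_e\ge\tau z_e^\circ$ when $e$ is not bad. Since $D=L_{y^\circ}\Phi^\circ$, the AM–GM inequality gives, for every $\Phi$,

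$$\begin{aligned}2\langle D,\Phi\rangle&=2\langle\Phi^\circ,L(w)\Phi\rangle+\sum_e2\tau z_e^\circ\langle\Phi^\circ,C_e\Phi\rangle\\&\le\langle\Phi,L(w+s)\Phi\rangle+g_0+\sum_{e:\,z_e^\circ>0}\frac{(\tau z_e^\circ)^2}{s_e}g_e.\end{aligned}$$

By (2.1) and (5.6), $f_D(w+s)\le\theta+\gamma^{-1}\cdot\gamma^2\theta$. Finally, $w+s=(w+\tau\hat y^\kappa)+\gamma\tau(y^\circ)^\kappa$ is a candidate for the left side of (5.1). □

**Theorem 5.2.** *Let $v=\min_{y\in\mathcal W}f_D(y)$. With $\mathrm{poly}(\alpha,\varepsilon^{-1},\log(m/\delta))$ calls, and with probability at least $1-\delta$, we can find a positive $y'\in\mathcal W$ and $\Phi\neq0$ such that*

$$f_D(y')\le(1+\varepsilon)v\qquad\text{and}\qquad\langle DZ,\Phi\rangle^2\ge(1-\varepsilon)\,v\cdot\max_{y\in\mathcal W}\langle\Phi,L(y)\Phi\rangle.$$

*Here $Z$ is the first Gaussian matrix drawn by the algorithm. The matrix $D$ is accessed only through products with Gaussian matrices.*

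*Proof.* Let $\ell=\lceil\log_2m\rceil+1$ and $\gamma=\varepsilon/(20\ell)$. Let $J\le\ell$ be the least integer with $\gamma^J\le\gamma/m$. Start from $w_0=\gamma\mathbb 1/m$. For $j=0,\dots,J-1$, apply Lemma 5.1 to $(w_j,\gamma^j)$, with a fresh sketch and failure probability $\delta/J$, and set

$$w_{j+1}=w_j+\gamma^j\hat y_j^\kappa.$$

Put $x=w_J+\gamma\mathbb 1/m$. It dominates $w_J+\gamma^Jy^\kappa$ for every $y\in\mathcal W$. Therefore

$$f_D(x)\le\theta(w_J,\gamma^J)\le(1+\gamma)^J\theta(w_0,1)\le(1+\gamma)^Jv.$$

By Claim 3.1(a), $x\in\big(2\gamma+\frac{1+2\gamma}{1-\gamma}\big)\mathcal W\subseteq(1+6\gamma)\mathcal W$. Output $y'=x/(1+6\gamma)$. By (2.2), $f_D(y')\le e^{7\gamma\ell}v\le(1+\varepsilon)v$.

Let $\Phi$ be the matrix $\widehat\Phi$ of round $0$. In that round $\|\Phi\|^2\ge\max_{y\in\mathcal W}\langle\Phi,L(y)\Phi\rangle$. Also $w_0+y^\kappa\in(1+3\gamma)\mathcal W$ for all $y\in\mathcal W$, so (2.2) gives $\theta(w_0,1)\ge v/(1+3\gamma)$. The second inequality now follows from (5.2). □

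For later use, note that $y'\ge\gamma\mathbb 1/m$. Every rank-one call has $w\in[\gamma/m,2]^m$ and $\tau\in[\gamma/m,1]$.

# 6 Lower-Sided Spectral Design

We now prove Theorem 2. For $y>0$, let $M(y)=D^TL(y)^{-1}D$. Then $\|M(y)\|_{\mathsf{spe}}=1/\lambda(y)$, and $M$ is convex in the Loewner order. Passing to the inverse lets us control the width by mixing a little of the current solution into each step.

Let $p$ be the least odd integer with $p\ge\varepsilon^{-1}\ln(2r)$, so that $r^{1/p}\le e^\varepsilon$.

**Claim 6.1.** *Let $A\succeq0$ be nonzero and $Y=(A/\|A\|_p)^{p-1}$. If $0\preceq\Delta\preceq\frac\varepsilon pA$, then $\|A+\Delta\|_p\le\|A\|_p+e^\varepsilon\langle Y,\Delta\rangle$.*

*Proof.* Scale so that $\|A\|_p=1$. Write $\Delta=A^{1/2}XA^{1/2}$ with $0\preceq X\preceq\frac\varepsilon pI$. Then $(I+X)^p\preceq I+pe^\varepsilon X$. The Lieb–Thirring inequality states that $\mathrm{Tr}(A^{1/2}SA^{1/2})^p\le\mathrm{Tr}(A^pS^p)$ for $S\succeq0$. With $S=I+X$ it gives

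$$\mathrm{Tr}(A+\Delta)^p\le1+pe^\varepsilon\langle Y,\Delta\rangle\le\big(1+e^\varepsilon\langle Y,\Delta\rangle\big)^p.\qquad\square$$

Set $\eta=\varepsilon^2/(2p)$, $T=\lceil\eta^{-1}\ln(2m/\varepsilon)\rceil$ and $y_0=\mathbb 1/m$. At iteration $t=0,\dots,T-1$, let

$$M_t=M(y_t),\qquad Y_t=(M_t/\|M_t\|_p)^{p-1},\qquad D_t=DY_t^{1/2},\qquad v_t=\min_{y\in\mathcal W}f_{D_t}(y).$$

Apply Theorem 5.2 to $D_t$ with failure probability $\delta/(2T)$, obtaining $y_t'$, $\Phi_t$ and $Z_t$. Then update

$$y_t''=(1-\varepsilon)y_t'+\varepsilon y_t,\qquad y_{t+1}=(1-\eta)y_t+\eta y_t''.$$

The guarantees of Theorem 5.2 are invariant under scaling $D_t$. So we may run it on $DM_t^{(p-1)/2}$, which can be applied to a vector with $O(p)$ linear-algebra calls.

**Lower bounding $\lambda(y_T)$.** We have $M(y_t'')\preceq M_t/\varepsilon$ and $M(y_t'')\preceq M(y_t')/(1-\varepsilon)$. By convexity,

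$$M_{t+1}\preceq(1-\eta)(M_t+\Delta),\qquad\text{where }\Delta=\tfrac\eta{1-\eta}M(y_t'')\preceq\tfrac\varepsilon pM_t.$$

Moreover, $\langle Y_t,M(y_t')\rangle=f_{D_t}(y_t')\le(1+\varepsilon)v_t$. Claim 6.1 and the bound $e^\varepsilon\frac{1+\varepsilon}{1-\varepsilon}\le1+4\varepsilon$ give

$$\|M_{t+1}\|_p\le(1-\eta)\|M_t\|_p+\eta(1+4\varepsilon)v_t.$$

Since $y_T\le\mathbb 1$, we have $M_0\preceq mM_T$, and so $\|M_0\|_p\le2m\|M_T\|_{\mathsf{spe}}$. Unrolling the recurrence with $v=\max_tv_t$ gives

$$\|M_T\|_{\mathsf{spe}}\le\|M_T\|_p\le\varepsilon\|M_T\|_{\mathsf{spe}}+(1+4\varepsilon)v.$$

Hence

$$\lambda(y_T)\ge\frac{1-\varepsilon}{(1+4\varepsilon)\,v}.\tag{6.1}$$

**Upper bounding $\bar\lambda(\Phi_t)$.** Hölder's inequality gives $\mathrm{Tr}\,Y_t\le r^{1/p}\le e^\varepsilon$. By Lemma 2.1, with probability at least $1-\delta/2$ we have $\|Y_t^{1/2}Z_t\|_F^2\le(1+\varepsilon)e^\varepsilon$ for all $t$. Then

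$$\langle D_tZ_t,\Phi_t\rangle^2=\langle Y_t^{1/2}Z_t,D^T\Phi_t\rangle^2\le(1+\varepsilon)e^\varepsilon\|D^T\Phi_t\|_F^2.$$

With Theorem 5.2, this gives

$$\bar\lambda(\Phi_t)\le(1+4\varepsilon)/v_t.\tag{6.2}$$

A packing call with $\kappa=1$ evaluates each $\bar\lambda(\Phi_t)$ within a factor $1+\varepsilon$. Output $y_T$ and the $\Phi_t$ with the smallest estimate. By (6.1) and (6.2), their values differ by a factor $1+O(\varepsilon)$. Dividing $\varepsilon$ by a constant proves Theorem 2. □

# 7 Efficient Implementation for Graphs

By the remark after Theorem 5.2, every Laplacian we use has edge weights in $[N^{-O(1)},N^{O(1)}]$. So on $\mathbb 1^\perp$, all of our norms are within a factor $N^{O(1)}$ of the Euclidean norm.

Packing calls take nearly-linear time by Appendix A. Linear-algebra calls use a Laplacian solver, whose error is handled in Appendix B. It remains to build the rank-one oracle. We use the following published result.

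**Theorem 7.1** ([CKL+22, BNW22]). *Consider a directed graph with $m'$ arcs and integer demands $d$, capacities and costs of magnitude at most $K$. In time $m'^{\,1+o(1)}\mathrm{polylog}(K)$, with high probability, one can either report that no feasible flow exists, or find a minimum-cost flow together with a maximizer $\psi$ of the dual objective*

$$d^T\psi-\sum_a\mathrm{cap}_a\cdot\big(\psi_{\mathrm{tail}(a)}-\psi_{\mathrm{head}(a)}-\mathrm{cost}_a\big)_+.\tag{7.1}$$

The flow algorithm is from [CKL+22]. The potentials come from shortest-path distances in the residual graph, computed by [BNW22]. Optimality can be checked, so repetition reduces the failure probability to any inverse polynomial in $N$.

**Lemma 7.2.** *For the polytope (1.2), each of our rank-one calls can be answered with $\alpha=O(1)$ in time $m^{1+o(1)}\mathrm{polylog}(N)$.*

*Proof.* Undo the normalization, absorb $\tau$ into $u,b,c$, and absorb $w^0$ into $w$. For $e=ij$, write $\nabla_e\phi=\phi_i-\phi_j$. Then

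$$|\phi|^2=\sum_ew_e(\nabla_e\phi)^2+\max_{y\in\mathcal W}\sum_ey_e(\nabla_e\phi)^2.$$

Round $w,u,b$ up to powers of $2$, and round each nonzero $c_e$ down to a power of $4$. This increases the norm by a factor of at most $2$. Scale $d\neq0$ to unit length and round it to $O(\log N)$ bits, keeping $d^T\mathbb 1=0$. The rounding error has dual norm at most $10^{-4}|d|_*$. It therefore suffices to achieve quality $600$ on the rounded instance.

**An auxiliary graph.** Create nodes $i,i^+,i^-$ for each vertex $i$. Each arc $a$ has a coefficient $k_a$ and a length $\ell_a$:

| Arcs | $k_a$ | $\ell_a$ |
|---|---|---|
| $i\to j$ and $j\to i$, for each $e=ij$ | $w_e$ | $0$ |
| $i^+\to i$ and $i\to i^-$, for each $i$ | $b_i$ | $0$ |
| $i^-\to j^+$ and $j^-\to i^+$, for each $e=ij$ | $u_e$ | $\sqrt{c_e}$ |

For potentials $\psi$ on the nodes, let $\phi$ be their restriction to $V$. Define

$$x_a=(\psi_{\mathrm{tail}(a)}-\psi_{\mathrm{head}(a)}-\ell_a)_+,\qquad\mathcal E(\psi)=\sum_ak_ax_a^2.$$

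We claim two facts.

(i) Every $\phi$ with $|\phi|\le1$ extends to some $\psi$ with $\mathcal E(\psi)\le2$.

(ii) Every $\psi$ satisfies $|\phi|^2\le4\mathcal E(\psi)+4$.

For (i), LP duality gives $s_e,t_i,\nu\ge0$ such that

$$(\nabla_e\phi)^2\le s_e+t_i+t_j+\nu c_e\quad\text{for all }e=ij,$$

$$\sum_ew_e(\nabla_e\phi)^2+\sum_eu_es_e+\sum_ib_it_i+\nu\le1.$$

Set $\psi_{i^\pm}=\phi_i\pm\sqrt{t_i}$. The first kind of arc contributes $\sum_ew_e(\nabla_e\phi)^2$. The second kind has $x_a=\sqrt{t_i}$. The third kind has $x_a\le\sqrt{s_e}$, because $\nu\le1$. Hence $\mathcal E(\psi)\le2$.

For (ii), orient $e=ij$ so that $\phi_i\ge\phi_j$. Following the path $i\to i^-\to j^+\to j$ gives

$$(\nabla_e\phi)^2\le4\big(x_{i\to i^-}^2+x_{i^-\to j^+}^2+c_e+x_{j^+\to j}^2\big).$$

Multiply by $y_e$, sum over $e$, and use the three constraints in (1.2). The first kind of arc accounts for $\sum_ew_e(\nabla_e\phi)^2$.

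**Linearizing the squares.** Let $H(x)=\sum_{s=-S}^S2^s(x-2^s)_+$. For $x\ge0$ it has three properties.

- $H(x)\le x^2$. If $t$ is the largest breakpoint below $x$, then $H(x)\le2tx-t^2$.
- $x^2\le8H(x)+4^{1-S}$ when $x\le2^{S+1}$. If $x\ge2^{1-S}$, use the breakpoint in $(x/4,x/2]$.
- $H(x)\ge4^S$ when $x>2^{S+1}$.

Put $\widetilde{\mathcal E}(\psi)=\sum_ak_aH(x_a)$. Choose $S=O(\log N)$ so that $4^{1-S}\sum_ak_a\le1$ and $4^S\min_ak_a>2400$. Then $\widetilde{\mathcal E}\le\mathcal E$, and

$$\widetilde{\mathcal E}(\psi)\le2400\quad\Longrightarrow\quad4\mathcal E(\psi)+4\le32\widetilde{\mathcal E}(\psi)+8<300^2.\tag{7.2}$$

**Solving the flow problem.** Let $h=|d|_*$, which lies in $[N^{-O(1)},N^{O(1)}]$. By trying $O(\log N)$ powers of $2$, we meet some $\Lambda\in[h/8,h/4]$. The concave function

$$F(\psi)=d^T\phi-\Lambda\widetilde{\mathcal E}(\psi)$$

has the form (7.1). Each arc $a$ has one copy for each $s$, with capacity $\Lambda k_a2^s$ and cost $\ell_a+2^s$. These data scale to integers of size $N^{O(1)}$.

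For this $\Lambda$, the condition $F(\psi)\ge0$ implies $\widetilde{\mathcal E}(\psi)\le8|\phi|$. It also implies $|\phi|<300$. Otherwise, since $F$ is concave and $F(0)=0$, we could scale $\psi$ down until $|\phi|=300$ while keeping $F\ge0$. That would contradict (ii) and (7.2).

Thus $F$ is bounded above, and Theorem 7.1 returns a maximizer $\psi$. By (i), $d^T\phi\ge F(\psi)\ge h-2\Lambda\ge h/2$. By (ii) and (7.2), the vector

$$\phi'=\phi\big/\sqrt{4\mathcal E(\psi)+4}$$

satisfies $|\phi'|\le1$ and $d^T\phi'\ge h/600$.

By (ii), the vector $\phi'$ has norm at most $1$ for every $\Lambda$ that we try. Return the one with the largest $d^T\phi'$, after subtracting its mean. □

Theorem 2, Lemma 7.2 and the two appendices prove the first part of Theorem 1. Using Theorem 5.2 in place of Theorem 2 proves the trace statement. □

# Appendix

**Appendix roadmap.**

- Appendix A implements packing calls.
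- Appendix B shows that approximate Laplacian solves suffice.

## A Packing Calls

Let $\sigma$ be the piecewise-linear interpolant of $x^\kappa$ at $0$ and at the points $(1+\omega/4)^{-j}$, for $j=0,1,\dots$. Stop at the first point below $(\omega/4m)^2$. There are $O(\omega^{-1}\log(m/\omega))$ pieces, and on $[0,1]$,

$$(1-\omega/4)x^\kappa-\frac\omega{4m}\le\sigma(x)\le x^\kappa.$$

Since $\mathcal W$ contains the unit vectors, $\max_{\mathcal W}\langle g,y^\kappa\rangle\ge\frac1m\sum_eg_e$. So replacing $x^\kappa$ by $\sigma(x)$ loses at most an $\omega/2$ fraction of the optimum.

Split each $y_e$ into one variable per piece. Each new variable is bounded by the length of its piece and earns $g_e$ times the slope. Because $\sigma$ is concave, this linear objective has the same optimum and never exceeds $\sum_eg_e\sigma(y_e)$.

The result is a packing LP or a packing SDP, according to the description of $\mathcal W$. For (1.2) it is a packing LP with $O(m\omega^{-1}\log(m/\omega))$ nonzeros. A packing LP with $K$ nonzeros can be solved within a factor $1-\omega/2$ in time $K\cdot\mathrm{poly}(\omega^{-1}\log K)$ [AO15].

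## B Approximate Linear Solves

Linear systems arise only in forming $\widehat D=DM^sZ$, where $M=D^TL^{-1}D$, $L=L(y_t)$ and $s=(p-1)/2$.

It suffices to compute $\widetilde D$ with $\|\widetilde D-\widehat D\|_*\le\frac\zeta4\|\widehat D\|_*$. Running Lemma 4.1 on $\widetilde D$ with accuracy $\zeta/2$ then gives a pair that satisfies (4.1) for the exact $\widehat D$. Lemma 5.1 applies to every such pair.

A Laplacian solver [ST04] achieves relative error $\xi$ in the $L$-norm in time $m\cdot\mathrm{polylog}(N)\log(1/\xi)$, with probability $1-N^{-C}$ for any fixed $C$. So each product $Mx$ is computed with error at most $\xi\|M\|_{\mathsf{spe}}\|x\|_2$. For $p\xi\le1$, it follows that

$$\|\widetilde D-\widehat D\|_F\le p\xi\,\|D\|_{\mathsf{spe}}\|M\|_{\mathsf{spe}}^s\|Z\|_F.$$

If $x$ is a top unit eigenvector of $M$, then

$$\|Dx\|_2^2\ge\lambda_{\min}(L)\|M\|_{\mathsf{spe}}\ge\frac{\lambda_{\min}(L)}{\lambda_{\max}(L)}\|D\|_{\mathsf{spe}}^2,$$

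with eigenvalues taken on $\mathbb 1^\perp$. Hence $\|DM^s\|_F\ge N^{-O(1)}\|D\|_{\mathsf{spe}}\|M\|_{\mathsf{spe}}^s$.

By Lemma 2.1, $\|\widehat D\|_F\ge\frac12\|DM^s\|_F$ and $\|Z\|_F\le2\sqrt r$, except with probability $N^{-C}$. The norms $\|\cdot\|_*$ and $\|\cdot\|_F$ agree within a factor $N^{O(1)}$, so $\xi=N^{-O(1)}$ suffices.
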